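# When Does Coordination Reduce to Class Balance? Finding Modes in an Arbitrary Learner Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent-mode model of Bai and Zhi, uncoordinated data selection pays an occupancy price, and balancing across modes removes it. That model supplies the modes in advance. We ask **whether useful classes must exist whenever coordination is useful**, in a geometry with arbitrary linear dependencies.

*The answer* is yes when coverage is measured by rank. Outside a small set of budgets $k$, if any selector with uniform inclusion probabilities gains $\delta k$ over independent sampling, then class balance under some labeling gains $c(\delta)k$. The constant does not depend on the dimension or the pool size.

*The extremal case* has explicit constants. Among unions of independent $k$-sets, the latent-mode model is the unique worst case for random selection, and class balance is nearly optimal on every pool that is nearly as bad. Consequently, every such pool has $k$ equal classes whose random transversal has expected rank at least $0.633k$, above the classical $(1-1/e)k$.

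*Two examples* mark the boundary. Balance cannot always recover the whole gap, and the main theorem fails if rank is replaced by noisy information gain.

## 1 Introduction

Bai and Zhi (2026) explain the failure of per-point data valuation with a pool made of equal groups of interchangeable points, called modes. A score whose fluctuations are not coordinated within modes covers no more of them, in expectation, than a random subset does. Choosing one point per mode covers them all. Their advice is to balance when the labels identify the modes and to use a coverage method otherwise.

A general pool need not come with modes. It may contain no two parallel vectors, and no short linear dependency at all, while random selection still wastes a constant fraction of its budget. One might expect that such redundancy can be avoided only by coordinating many choices at once, so that *no* labeling would help. We show that a labeling does help. The reason is that a minimal dependent set cannot have a unique last point to enter the span. This forces many-point redundancy to show up in pairs, and labels can exploit pairs.

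**Contributions.**

- **An inverse theorem (§3.1).** In every geometry, at most budgets, a linear gain from coordination implies a linear gain from class balance. The labels are read off one random pilot sample.
- **A converse to the occupancy theorem (§3.2).** If random selection is within $\varepsilon k$ of the occupancy value, then class balance is within $(48\varepsilon)^{1/3}k$ of perfect coverage. This improves on $1-1/e$ by an absolute constant, in every rank.
- **Two failure modes (§4).** Balance may leave $k/24$ of the gap unrecovered. For information gain, it may recover an arbitrarily small fraction.

**Roadmap.** §2 defines the selectors. §3 gives the results, §4 their limits, and §5 the earlier work. Appendices A–D prove the inverse theorem, and Appendix E proves the two examples.

## 2 Coverage is a rank function

*Purpose of this section.* We keep the rank-collapse mechanism of the latent-mode model and drop its block structure.

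Let $P$ be a pool of $N$ feature vectors. Bai and Zhi measure a selected set by the risk $\operatorname{tr}((I-P_S)\Sigma)$, where $P_S$ projects onto its span. In their equal-cost hard model, $\Sigma$ is $\rho$ times the projector onto the span of the pool. With this choice of $\Sigma$ and arbitrary features, the risk is
$$\rho\,(\operatorname{rk}P-\operatorname{rk}S).$$
We therefore call $\operatorname{rk}S$ the *coverage* of $S$. Our results on rank hold for every finite matroid.

**Definition 1 (three levels of coordination).** Fix a real budget $0<k\le N$ and put $p=k/N$. A random set is *unbiased* if it contains each point with probability $p$.

- $\mathrm{Ind}(k)$ is the expected coverage when points are included independently.
- $\mathrm{Opt}(k)$ is the largest expected coverage of any unbiased random set.
- A partition of $P$ is an *admissible labeling* if its classes have size at most $1/p$. In *balanced selection*, each class $C$ independently contributes one uniform point with probability $p|C|$, and nothing otherwise. $\mathrm{Bal}(k)$ is the largest expected coverage over admissible labelings.

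With $k$ equal classes, balanced selection takes exactly one random point per class. Unbiasedness isolates coordination, since no selector can gain by preferring particular points.

Write $\operatorname{rk}_X(A)=\operatorname{rk}(A\cup X)-\operatorname{rk}X$ for rank *over* a context $X$.

**Lemma 1 (one point per class is best).** *For an admissible labeling, balanced selection has at least the expected coverage of any unbiased set whose intersections with the classes are independent. In particular, $\mathrm{Ind}\le\mathrm{Bal}\le\mathrm{Opt}$.*

*Proof.* Change the selection in one class $C$ at a time. Given the selection $X$ outside $C$, subadditivity bounds the expected contribution of $C$ by $p\sum_{a\in C}\operatorname{rk}_X(a)$. Balanced selection attains this bound. ∎

**Terminology.** The closure $\operatorname{cl}X$ is the set of pool points in the span of $X$. A *circuit over $X$* is a minimal dependent set for $\operatorname{rk}_X$. Two points are *parallel over $X$* if they form a circuit over $X$. For vectors, this means that their residuals are nonzero and proportional. The set $P\setminus\operatorname{cl}X$ splits into parallel classes. A point $z\in X$ is *essential* if $z\notin\operatorname{cl}(X-z)$.

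We use two standard facts.

**(F1)** Let $Z$ be a set of essential points of $X$, and put $D_z=\operatorname{cl}X\setminus\operatorname{cl}(X-z)$. Then
$$\operatorname{rk}(X\setminus Z)=\operatorname{rk}X-|Z|,\qquad \operatorname{cl}(X\setminus Z)=\operatorname{cl}X\setminus\bigcup_{z\in Z}D_z .$$
This follows by expanding each point in a basis of $X$. The set $D_z$ is the parallel class of $z$ over $X-z$.

**(F2)** As $X$ grows, the restriction of $\operatorname{rk}_X$ to subsets of a fixed set $Y$ changes at most $|Y|$ times. Indeed, by submodularity, every change lowers $\operatorname{rk}_X(Y)$.

## 3 The balance gain

*Purpose of this section.* §3.1 treats any linear coordination gap. §3.2 treats gaps close to the largest possible. §3.3 explains how to read the comparisons.

### 3.1 Arbitrary geometries

**Theorem 1 (coordination implies balance).** *There is an absolute constant $K$ with the following property. Let $0<\delta\le\frac12$ and $c=\exp(-\delta^{-K})$. For every pool and every $0<n\le N/4$, the implication*
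$$\mathrm{Opt}(k)-\mathrm{Ind}(k)\ge\delta k\quad\Longrightarrow\quad \mathrm{Bal}(k)-\mathrm{Ind}(k)\ge ck$$
*holds for all $k\in[n,2n]$ outside a set of Lebesgue measure at most $\delta n$.*

The labeling is simple. Draw a pilot sample of suitable size and project it out. Group the points with parallel residuals, and split oversized groups at random.

For example, no two of the vectors $e_i-e_j$, $i<j$, are parallel. View them as graph edges. Once the pilot has formed a large component, all edges from an isolated vertex to that component have parallel residuals, so they are grouped together.

The difficulty is that the pilot is discarded. Its groups must remain useful for a fresh sample, which may share almost no points with it. The proof has three steps.

1. A coordination gap makes span membership uncertain for many points. Bourgain's threshold theorem then gives many fixed, bounded-size sets that are likely to be circuits over a random context (Appendix B).
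2. Likely circuits give fixed pairs that are likely to be parallel (Appendix C).
3. The pilot labels many of these pairs alike, and preventing their joint selection increases coverage (Appendix D).

The second step rests on the following observation.

**Lemma 2 (no unique last point).** *In a matroid, let $U$ be a circuit with $|U|\ge2$, and let $Z$ span $U$. Then there are distinct $u,v\in U$ and $Z'\subseteq Z\setminus\{u,v\}$ such that $Z'+u+v$ is a circuit.*

*Proof.* Take a maximal $Z_0\subseteq Z$ that does not span $U$, and take $z\in Z\setminus Z_0$. Each point of $U$ is spanned by the others, so at least two points $u,v\in U$ lie outside $\operatorname{cl}Z_0$. Both lie in $\operatorname{cl}(Z_0+z)$, so $u\in\operatorname{cl}(Z_0+v)$. Hence $Z_0+u+v$ contains a circuit through $u$. This circuit contains $v$ because $u\notin\operatorname{cl}Z_0$. ∎

### 3.2 Near the occupancy bound

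Let $k,m\ge2$ be integers, and let $P$ be a disjoint union of $m$ independent sets of size $k$. Then $N=km$ and $\mathrm{Opt}(k)=k$. Moreover,
$$\operatorname{rk}A\ge |A|/m\quad\text{for all }A\subseteq P. \tag{1}$$

Let $\mathrm{Unif}$ be the expected coverage of a uniform $k$-subset. For $k$ independent modes of size $m$, it equals the occupancy value of Bai and Zhi,
$$m_\star=k\left(1-\binom{N-m}{k}\Big/\binom Nk\right)\ge(1-1/e)\,k .$$
Let $b$ be the largest expected coverage of balanced selection over labelings with $k$ classes of size $m$.

**Theorem 2 (stability of occupancy).** *For every such pool,*
$$b\ \ge\ \mathrm{Unif}\ \ge\ m_\star+\frac{(k-b)^3}{48k^2}.$$

*Proof.* A random transversal of a uniformly random equipartition is a uniform $k$-subset, so $b\ge\mathrm{Unif}$.

*Excess coverage is accumulated slack.* Put $s(X)=\operatorname{rk}X-|\operatorname{cl}X|/m$, which is nonnegative by (1). Let $X_j$ consist of the first $j$ points of a uniform ordering. Set $\sigma_j=\mathbb E\,s(X_j)$ and $G_j=k-\mathbb E\operatorname{rk}X_j$. The next point raises the rank exactly when it lies outside the closure, so
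$$G_{j+1}=\Big(1-\frac m{N-j}\Big)G_j-\frac{m\sigma_j}{N-j},\qquad G_0=k.$$
Without the $\sigma_j$ terms, this recursion gives $G_k=k-m_\star$. For $1\le j\le k-1$, since $m\ge2$,
$$\prod_{l=j+1}^{k-1}\Big(1-\frac m{N-l}\Big)\ge\prod_{l=j+1}^{k-1}\frac{2k-l-2}{2k-l}=\frac{k(k-1)}{(2k-j-1)(2k-j-2)}\ge\frac14 .$$
Therefore
$$\mathrm{Unif}-m_\star\ge\frac1{4k}\sum_{j=1}^{k-1}\sigma_j. \tag{2}$$

*Small slack forces large parallel classes.* Let $Z$ be the set of essential points of $X$ with $|D_z|<m$. By (F1), the inequality $s(X\setminus Z)\ge0$ gives
$$s(X)\ge\sum_{z\text{ essential}}(1-|D_z|/m)_+ .$$
List the parallel classes over $X$ as $C_1,C_2,\dots$ by decreasing size, padding with empty sets. Put
$$x_i=|C_i|/m,\qquad \Delta(X)=\sum_i x_i(1-x_i)_+ .$$
Each point of $X_j$ is equally likely to have arrived last, and the last point is uniform outside $X_{j-1}$. Hence
$$\sigma_j\ge\frac{jm}{N-j+1}\,\mathbb E\Delta(X_{j-1})\ge\frac jk\,\mathbb E\Delta(X_{j-1}). \tag{3}$$

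*Large parallel classes give good labels.* Fix $X$. For $i\le k$, give label $i$ to $\min(|C_i|,m)$ points of $C_i$, then fill all labels to size $m$ arbitrarily. The balanced sample $S$ meets $C_i$ with probability at least $\min(x_i,1)$, and in that case $S\cup X$ spans $C_i$. By (1),
$$\operatorname{rk}S\ge|\operatorname{cl}(S\cup X)|/m-\operatorname{rk}X.$$
Taking expectations,
$$b\ge k-\operatorname{rk}X-\sum_{i\le k}x_i(1-x_i)_+-\sum_{i>k}x_i .$$
Since $\sum_i x_i\le k$, we have $x_i<1$ for $i>k$, and
$$\sum_{i>k}x_i^2\le x_k\sum_{i>k}x_i\le x_k\sum_{i\le k}(1-x_i)_+\le\Delta(X).$$
Writing $x_i=x_i(1-x_i)+x_i^2$ for $i>k$, we obtain $b\ge k-\operatorname{rk}X-2\Delta(X)$.

*Conclusion.* Put $D=k-b$ and $\ell=\lceil D\rceil$. Since $b\ge1$, we have $\ell\le k-1$. The last inequality and (3) give $\sigma_j\ge j(D+1-j)/(2k)$. By (2),
$$\mathrm{Unif}-m_\star\ge\frac1{8k^2}\sum_{j=1}^{\ell}j(D+1-j)=\frac{\ell(\ell+1)(3D+2-2\ell)}{48k^2}\ge\frac{D^3}{48k^2}.\qquad∎$$

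**Corollary 1 (the unique worst case, and beating $1-1/e$).** *For these pools, $\mathrm{Unif}=m_\star$ only if $P$ consists of $k$ independent parallel classes of size $m$. For all of them, $b\ge0.633k$.*

*Proof.* By (2), equality forces $\sigma_1=0$, so every parallel class has size $m$. There are $k$ such classes, and they are independent because $\operatorname{rk}P\ge k$.

For the second claim, put $\beta=1-b/k$. Theorem 2 gives $\beta+\beta^3/48\le1/e$, which implies $\beta<0.367$. ∎

### 3.3 Scope and qualifications

**Sample size.** Theorem 1 fixes the expected sample size. Independent and balanced samples have size variance at most $k$. For integer $k$, randomly trimming or padding them to size $k$ therefore changes expected coverage by at most $\sqrt k$. For large $k$, the gain thus also holds against a uniform $k$-subset. Theorem 2 uses exactly $k$ points throughout.

**Labels.** Both theorems construct labels from the geometry. They make no claim about labels supplied with the data.

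## 4 Failure modes

*Purpose of this section.* Two natural strengthenings are false. The proofs are in Appendix E.

**Proposition 1 (balance need not close the gap).** *For every even $k$ and every $m$ divisible by $3$, there is a pool as in §3.2 with $\mathrm{Bal}(k)\le\frac{23}{24}k$.*

The best constant in Corollary 1 therefore lies between $0.633$ and $23/24$.

Bai and Zhi also consider information gain. With a linear kernel and unit noise, it is proportional to
$$L(S)=\log\det\Big(I+\sum_{a\in S}\varphi_a\varphi_a^\top\Big).$$
Define $\mathrm{Ind}_L$, $\mathrm{Bal}_L$ and $\mathrm{Opt}_L$ with $L$ in place of rank.

**Proposition 2 (soft redundancy can escape every labeling).** *For every $\varepsilon>0$ and every sufficiently large $D$, there is a pool of unit vectors in $\mathbb R^D$ such that, for all $k\in[D/2,D]$,*
$$\mathrm{Opt}_L(k)-\mathrm{Ind}_L(k)\ge k/40,\qquad \mathrm{Bal}_L(k)-\mathrm{Ind}_L(k)\le\varepsilon k .$$

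The function $L$ is monotone and submodular with bounded marginals. These properties alone therefore do not imply Theorem 1.

## 5 Related work

**Valuation and coverage.** Bai and Zhi (2026) prove the occupancy bound and observe that beating it requires coordination within modes. Their argument goes from modes to a gap. Ours goes from a gap to useful classes.

**The correlation gap.** $\mathrm{Ind}$ and $\mathrm{Opt}$ are the multilinear and concave extensions of rank at a uniform vector. Their ratio is at least $1-1/e$ (Calinescu et al., 2007; Agrawal et al., 2012). Our Poisson clocks and the recursion behind (2) follow that classical analysis, which discards the slack. The closest refinement we know is by Husić et al. (2022). They improve $1-1/e$ in terms of rank and girth, by an amount that vanishes as the rank grows at fixed girth. Corollary 1 instead allows one partition of the pool and obtains an improvement that is uniform in the rank. We know of no earlier inverse theorem for this gap.

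**Partition reductions.** Abdolazimi et al. (2023) and Dughmi et al. (2024) show that linear matroids cannot always be approximated within a constant factor by partitions all of whose transversals are independent. Our positive results concern the rank of a *random* transversal.

**Thresholds for span membership.** Applying threshold theorems to span membership is an idea from coding theory, notably Kudekar et al. (2017). Hassani et al. (2026) give recent quantitative results for Reed–Muller codes. Those arguments use symmetry, which an arbitrary pool lacks. We use Bourgain's theorem (appendix to Friedgut, 1999), which supplies small influential *sets*. For general monotone events at small sampling rates, these cannot be replaced by single coordinates: triangle containment in a random graph is the standard example. Appendix C carries out such a reduction for matroids, on average over the pool.

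## 6 Limitations and conclusion

The constant in Theorem 1 is too small to serve as a practical guarantee. We do not know whether it can be polynomial in $\delta$, or whether the exceptional budgets can be removed. We have not optimized the exponent or the constant in Theorem 2. The positive results concern exact dependencies and isotropic $\Sigma$, and Proposition 2 shows that some restriction on the objective is necessary.

Within this setting, modes need not be assumed. At most budgets, a linear price for uncoordinated selection already implies that there are classes worth balancing. When that price is nearly maximal, balancing removes nearly all of it.

# Appendix

Appendices A–D prove Theorem 1. We write $A\gtrsim B$ if $A\ge\exp(-\delta^{-O(1)})B$, with an absolute implied constant that does not depend on $K$.

## A The sampling process and an insertion inequality

**Setup.** Put $\lambda=n/N\le\frac14$. Give each point an independent Poisson clock of rate $\lambda$, and let $X_t$ be the set of points whose clocks have rung by time $t$. This is independent selection with
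$$p(t)=1-e^{-\lambda t},\qquad k(t)=Np(t),\qquad 0<k'(t)\le n.$$
Budgets in $[n,2n]$ correspond to times in $[1,2.8]$.

Suppose that Theorem 1 fails. Then the set $\mathcal T$ of times corresponding to exceptional budgets has measure greater than $\delta$. Every $t\in\mathcal T$ has $p(t)\le2\lambda$ and a coordination gap of at least $\delta n$. Using only these facts, we will find $t\in\mathcal T$ with balance gain $\gtrsim n$. For large enough $K$, this is a contradiction.

For an interval $J$ and a set $U$ with $|U|\ge2$, define
$$\pi_J(U)=\Pr[U\text{ is a circuit over }X_t\text{ for every }t\in J].$$
We abbreviate $\pi_J(\{u,v\})$ to $\pi_J(u,v)$.

**Lemma 3 (insertion).**

*(a) For $s<s'\le s''$ and distinct points $u,v$,*
$$\sum_{Z\subseteq P\setminus\{u,v\}}(\lambda(s'-s))^{|Z|}\,\pi_{[s,s'']}(Z+u+v)\le\pi_{[s',s'']}(u,v).$$

*(b) Let $J=[s,s+\eta]$, let $d\ge1$, and let $X'$ be an independent copy of $X_\eta$. Put*
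$$\alpha_a=\Pr[a\in\operatorname{cl}(X_s\cup Z)\text{ for some }Z\subseteq X',\ |Z|\le d\mid X_s].$$
*Then*
$$\sum_{Z\not\ni a,\ 1\le|Z|\le d}(\lambda\eta)^{|Z|}\Pr[Z+a\text{ is a circuit throughout }J\mid X_s]\le\alpha_a .$$

*Proof.* (a) Let $F_Z$ be the event that $Z+u+v$ is a circuit over $X_t\setminus Z$ for all $t\in[s,s'']$. It is independent of the clocks of $Z$, and
$$\pi_{[s,s'']}(Z+u+v)=e^{-\lambda s''|Z|}\Pr[F_Z].$$
Let $E_Z$ be the event that $F_Z$ holds and each clock of $Z$ rings exactly once up to time $s''$, at a time in $(s,s']$. Then $\Pr[E_Z]$ is the summand in (a).

On $E_Z$, the points $u,v$ are parallel throughout $[s',s'']$. Also,
$$Z=\{z\in X_{s''}\setminus X_s:\ u\notin\operatorname{cl}(X_{s''}-z+v)\}.$$
Indeed, each $z\in Z$ has this property by minimality of the circuit at time $s''$. No other $z$ has it, because $X_s\cup Z+v$ spans $u$. So the events $E_Z$ are disjoint, and (a) follows.

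(b) Condition on $X_s$. Sets $Z$ that meet $X_s$ contribute zero. For the others, repeat the argument with $u=a$, with $v$ omitted, and with $s'=s''=s+\eta$. The resulting events are disjoint, and on each of them at most $d$ points arriving during $J$ span $a$ over $X_s$. ∎

## B From a gap to likely circuits

Call $a$ *fragile* in $X$ if $a\in\operatorname{cl}(X-a)$ but $a\notin\operatorname{cl}(X-a-z)$ for some $z$.

**Lemma 4 (a gap requires fragile points).** *If $X$ is an independent selection with probability $p=k/N$, then*
$$\mathrm{Opt}(k)-\mathrm{Ind}(k)\le p\sum_a\Pr[a\text{ is fragile in }X].$$

*Proof.* Let $Z$ be the set of essential points of $X$, and put $A=\operatorname{cl}(X\setminus Z)$. Every set $S$ satisfies $\operatorname{rk}S\le\operatorname{rk}A+|S\setminus A|$. Thus, for every outcome of $X$,
$$\mathrm{Opt}(k)\le\operatorname{rk}X-|Z|+p\,|P\setminus A| .$$
Suppose that $a\notin A$ and $a\in\operatorname{cl}(X-a)$. Then $a$ lies in neither $Z$ nor $X\setminus Z$, so $a\notin X$, and (F1) shows that $a$ is fragile. Now take expectations and use $\mathbb E|Z|=p\sum_a\Pr[a\notin\operatorname{cl}(X-a)]$. ∎

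Define
$$f_a(t)=\mathbf 1[a\in\operatorname{cl}(X_t-a)],\qquad h_a(t)=\mathbb Ef_a(t),\qquad H=\frac1N\sum_ah_a .$$
The function $H$ is smooth, nondecreasing and $[0,1]$-valued. Call $t$ *regular* if $H(t+\eta)-H(t)\le2\eta/\delta$ for all $\eta>0$. By the rising sun lemma, the irregular times have measure at most $\delta/2$.

**Lemma 5 (many coarse thresholds).** *Let $\nu=\delta^3/864$. At every regular $t\in\mathcal T$, at least $\nu N$ points satisfy*
$$\operatorname{Var}f_a(t)\ge\nu/2,\qquad h_a'(t)\le2/(\delta\nu).$$

*Proof.* Put $\theta=\delta^2/24$ and $t'=t+\theta\le3$. As functions of the budget, $\mathrm{Opt}$ is nondecreasing and $\mathrm{Ind}$ is $1$-Lipschitz. So the gap at time $t'$ is at least $(\delta-\theta)n$. Since $p(t')\le3\lambda$, Lemma 4 shows that the average probability of fragility at $t'$ is at least $\delta/4$.

Set $e_a=\Pr[f_a(t)=1\text{ and }a\text{ is fragile in }X_{t'}]$. By regularity, the average of $e_a$ is at least $\delta/4-\delta/12=\delta/6$.

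Clearly $e_a\le h_a(t)$. For a bound in terms of $1-h_a(t)$, note that the point $z$ witnessing fragility must lie in $X_t-a$. Therefore
$$e_a\le\sum_{z\ne a}\Pr[z\in X_t]\ \Pr\big[a\in\operatorname{cl}(X_t+z-a),\ a\notin\operatorname{cl}(X_{t'}-a-z)\big],$$
where the second event is independent of the clock of $z$. We have
$$\Pr[z\in X_t]\le3\lambda\le7\lambda\Pr[z\notin X_{t'}].$$
With $W=\{z\ne a:a\in\operatorname{cl}(X_t+z-a)\}$, this gives
$$e_a\le7\,\mathbb E\big[\lambda|W|\,(1-f_a(t'))\big].$$
The event $f_a(t')=0$ requires that $f_a(t)=0$ and that no clock of $W$ rings in $(t,t']$. Hence
$$e_a\le7(1-h_a(t))\max_{y\ge0}ye^{-\theta y}\le3(1-h_a(t))/\theta .$$

The two bounds give $\operatorname{Var}f_a(t)\ge\theta e_a/6$, so the average variance is at least $\nu$. Each variance is at most $1/4$, so at least $2\nu N$ of them are at least $\nu/2$. Finally, $H'(t)\le2/\delta$, so at most $\nu N$ points violate the derivative bound. ∎

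We use the following form of Bourgain's theorem. Here $g=\sum_Zg^{=Z}$ is the Efron–Stein decomposition, and $\mathbf I[g]=\sum_z\mathbb E\operatorname{Var}_zg$ is the total influence.

**Bourgain's theorem** (O'Donnell, 2014, Theorem 10.47). *Let $g$ be a $\{-1,1\}$-valued function of finitely many i.i.d. bits. Let $0<\varepsilon<\frac12$ and $d\ge\max(1,\mathbf I[g])/\varepsilon$. For each input $x$ there is a family $\mathcal F_x$ of at most $\exp(O(d^2))$ sets, each of size at most $d$, such that*
$$\mathbb E_x\sum_{Z\notin\mathcal F_x}g^{=Z}(x)^2\le2\varepsilon .$$
*The implied constant does not depend on the number of bits or on their bias.*

Call an interval $J$ *$\beta$-rich* if $|\mathcal T\cap J|\ge\beta|J|$.

**Proposition 3 (likely circuits).** *There are an integer $d\le\delta^{-O(1)}$ and a $(\delta/12)$-rich interval $J$, of length $\eta\le1$ with $\eta\gtrsim1$, such that*
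$$\sum_{2\le|U|\le d+1}\lambda^{|U|}\pi_J(U)^2\gtrsim n. \tag{4}$$

*Proof.* *Small influential sets.* Fix a regular $t\in\mathcal T$ and a point $a$ from Lemma 5. View $g=2f_a(t)-1$ as a function of $x=X_t-a$, whose bits have bias $p=p(t)\le\frac12$. Then $\operatorname{Var}g\ge2\nu$, and Russo's formula gives
$$\mathbf I[g]=4p\,h_a'(t)/\lambda\le16/(\delta\nu).$$
Apply Bourgain's theorem with $\varepsilon=\nu/2$ and $d=\lceil32/(\delta\nu^2)\rceil$. The nonempty sets in $\mathcal F_x$ carry expected squared weight at least $\nu$. So, for some $\tau\gtrsim1$ depending only on $\delta$,
$$\mathbb E\max_{1\le|Z|\le d}g^{=Z}(x)^2\ge2\tau^2 .$$

For independent bits,
$$g^{=Z}(x)=b_Z\prod_{z\in Z}(x_z-p),\qquad b_Z=\mathbb E\sum_{A\subseteq Z}(-1)^{|Z\setminus A|}g\big((x\setminus Z)\cup A\big),$$
and $|b_Z|\le2^d$ when $|Z|\le d$. Call $Z$ a *booster* of $a$ if $1\le|Z|\le d$ and $|b_Z|\ge\tau$. With probability at least $\tau^24^{-d}$, some booster has $|g^{=Z}(x)|\ge\tau$.

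If $p<\tau2^{-d}$, that booster must be contained in $x$. Otherwise, any fixed booster is contained in $x$ with probability at least $(\tau2^{-d})^d$. In both cases,
$$\Pr[X_t\text{ contains a booster of }a]\gtrsim1. \tag{5}$$

By monotonicity, the alternating sum defining $b_Z$ vanishes unless $g(x\cup Z)=1$ and $g(x\setminus Z)=-1$. For a booster, this event therefore has probability at least $\tau2^{-d}$. It is independent of the clocks of $Z+a$, so
$$\Pr[a\in\operatorname{cl}(X_t\cup Z)\setminus\operatorname{cl}X_t]\ge\tau2^{-2d-1}=:2\tau_1 .$$

*Persistence.* Put $\eta_0=\delta\nu\tau_1/6$. By regularity, the average over all $a$ of $\Pr[a\in\operatorname{cl}X_{t+\eta_0}\setminus\operatorname{cl}X_t]$ is at most
$$2\eta_0/\delta+\lambda\eta_0\le\nu\tau_1/2.$$
Discard the points for which this probability exceeds $\tau_1$. At least $\nu N/2$ of the points from Lemma 5 remain, and we call them *good*. Every booster $Z$ of a good point $a$ satisfies
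$$\Pr[a\in\operatorname{cl}(X_t\cup Z)\setminus\operatorname{cl}X_{t+\eta_0}]\ge\tau_1. \tag{6}$$

*Choosing the interval.* The regular times in $\mathcal T$ have measure greater than $\delta/2$. They are covered by at most $3/\eta_0$ intervals of length $\eta_0$, so one interval contains measure greater than $\delta\eta_0/6$ of them. Choose $t$ among them, close enough to their infimum in this interval that $[t,t+\eta_0]$ is $(\delta/6)$-rich.

Split $[t,t+\eta_0]$ into $\lceil12(d+2)/\delta\rceil$ equal parts. At least $d+2$ parts are $(\delta/12)$-rich. Fix a family $\mathcal J$ of $d+2$ such parts.

Let $Z$ be a booster of a good point $a$. By (F2), in every outcome the matroid on $Z+a$ is constant throughout some $J\in\mathcal J$. On the event in (6), this matroid has a circuit of size at least two through $a$. By the pigeonhole principle, there are fixed $J\in\mathcal J$ and $U$, with $a\in U\subseteq Z+a$, such that
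$$\pi_J(U)\ge\tau_2:=\frac{\tau_1}{(d+2)2^d}.$$
A set containing $Z$ also contains $U-a$. So (5) and a union bound give, for every good $a$,
$$\sum_{J\in\mathcal J}\ \sum_{\substack{U\ni a,\ 2\le|U|\le d+1\\ \pi_J(U)\ge\tau_2}}(2\lambda)^{|U|-1}\gtrsim1 .$$
Multiply by $\lambda\tau_2^2$ and sum over the good points. Each $U$ is counted at most $d+1$ times for each $J$, so some $J\in\mathcal J$ satisfies (4). ∎

## C From likely circuits to likely pairs

Let $J=[s,s+\eta]$ be the interval of Proposition 3, and let $J^+=[s+\eta/2,s+\eta]$.

**Proposition 4 (likely pairs).** *There are $t\in\mathcal T$ and $\zeta\le1$, with $\zeta\gtrsim1$, such that*
$$\sum_{\{u,v\}}\lambda^2\,\pi_{J^+}(u,v)\,\pi_{[t-\zeta,t+\zeta]}(u,v)\gtrsim n. \tag{7}$$

*Proof.* All sums over $U$ range over $2\le|U|\le d+1$. Write the lower bound in (4) as $\kappa n$, where $\kappa\le1$ and $\kappa\gtrsim1$.

*Most circuits consist of reachable points.* Put $\gamma=\kappa\eta^d/2$. In the notation of Lemma 3(b), call $a$ *reachable* if $\alpha_a\ge\gamma$. This depends only on $X_s$. Let $\pi^*(U)$ be the probability that $U$ is a circuit throughout $J$ and all its points are reachable. Summing Lemma 3(b) over the unreachable points gives
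$$\sum_U\lambda^{|U|}\big(\pi_J(U)-\pi^*(U)\big)\le\lambda N\gamma\eta^{-d}=\kappa n/2 .$$
Since $\pi_J\le1$, it follows that
$$\sum_U\lambda^{|U|}\pi_J(U)\,\pi^*(U)\ge\kappa n/2. \tag{8}$$

*Test intervals.* Put $q=(d+1)^2+1$ and $\zeta=\delta\eta/(100q)$. Choose $t_1,\dots,t_q\in\mathcal T$ so that the intervals $J_j=[t_j-2\zeta,t_j+\zeta]$ are disjoint and lie in $J$. This can be done greedily, because the endpoints of $J$ and the earlier choices exclude measure at most $6q\zeta<\delta\eta/12$.

*A reachable circuit produces a pair.* Fix $U$, and condition on an outcome of the whole process in the event defining $\pi^*(U)$. For each $a\in U$, the event defining $\alpha_a$ is increasing in the independent sample $X'$ and has probability at least $\gamma$. By Harris's inequality, all these events hold together with probability at least $\gamma^{d+1}$.

In that case, some $Z\subseteq X'$ with $|Z|\le d(d+1)$ spans $U$ over $X_s$. Since $|U\cup Z|<q$, fact (F2) shows that the matroid on $U\cup Z$ is constant throughout some $J_j$. In this matroid, $U$ is a circuit spanned by $Z$. Lemma 2 gives distinct $u,v\in U$ and $Z'\subseteq Z\setminus\{u,v\}$ such that $Z'+u+v$ is a circuit throughout $J_j$.

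The sample $X'$ is independent of the process, and $\Pr[Z'\subseteq X']\le\lambda^{|Z'|}$. A union bound followed by Lemma 3(a) gives
$$
\begin{aligned}
\gamma^{d+1}\pi^*(U)&\le\sum_{j=1}^q\sum_{\{u,v\}\subseteq U}\ \sum_{\substack{Z'\subseteq P\setminus\{u,v\}\\|Z'|\le d(d+1)}}\lambda^{|Z'|}\pi_{J_j}(Z'+u+v)\\
&\le\zeta^{-d(d+1)}\sum_{j=1}^q\sum_{\{u,v\}\subseteq U}\pi_{[t_j-\zeta,t_j+\zeta]}(u,v).
\end{aligned}\tag{9}
$$

*No pair accounts for too many circuits.* Apply Lemma 3(a) again, now inserting points during the first half of $J$:
$$\sum_{U\ni u,v}\lambda^{|U|}\pi_J(U)\le(2/\eta)^d\lambda^2\pi_{J^+}(u,v). \tag{10}$$
Substitute (9) into (8), exchange the sums, and use (10). This gives
$$\sum_{j=1}^q\sum_{\{u,v\}}\lambda^2\pi_{J^+}(u,v)\,\pi_{[t_j-\zeta,t_j+\zeta]}(u,v)\ge\frac\kappa2\,\gamma^{d+1}\zeta^{d(d+1)}\Big(\frac\eta2\Big)^dn\gtrsim n .$$
One of the $q$ terms satisfies (7). ∎

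## D From likely pairs to labels

The first factor in (7) will control whether a pair receives the same label. The second will control the gain from that label.

**The labeling.** Put $m=\lfloor1/(2\lambda)\rfloor$, so that $m\ge2$ and $m\ge1/(3\lambda)$. Draw a pilot with the law of $X_{s+\eta/2}$. Split each parallel class over the pilot uniformly at random into blocks of size $m$ and at most one smaller block. Give each block its own label, and give singleton labels to the points spanned by the pilot. This labeling is admissible at every budget up to $2n$.

Suppose that $u,v$ lie in the same parallel class $C$. If $|C|\le m$, they share a label. Otherwise they do so with probability at least
$$\Big\lfloor\frac{|C|}m\Big\rfloor\frac{m(m-1)}{|C|(|C|-1)}\ge\frac m{4|C|}\ge\frac1{12\lambda|C|}.$$
If the pilot process is continued, the pair stays parallel throughout $J^+$ only if no clock of $C$ rings. That has probability
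$$e^{-\lambda|C|\eta/2}\le\min\{1,\,1/(\eta\lambda|C|)\}.$$
Averaging over the pilot,
$$\Pr[u,v\text{ share a label}]\ge\frac\eta{12}\,\pi_{J^+}(u,v).$$
By (7), we can therefore fix a labeling with
$$\sum_{\{u,v\}\text{ sharing a label}}\lambda^2\pi_{[t-\zeta,t+\zeta]}(u,v)\gtrsim n. \tag{11}$$

**The gain.** From now on, $C$ denotes a class of this fixed labeling. Put $\varepsilon=1-e^{-\lambda\zeta}\ge\lambda\zeta/2$. Let $Y_C$ be the set of points of $C$ whose clocks ring in $(t-\zeta,t]$. Then
$$X_t=X_{t-\zeta}\cup\bigcup_CY_C.$$

Define $Y'_C$ by taking the first point of $C$ to ring in $(t-\zeta,t+\zeta]$, if there is one, and retaining it with an independent coin chosen so that $\Pr[Y'_C\ne\emptyset]=\varepsilon|C|$. Such a coin exists because $y=\lambda\zeta|C|\le\frac12$ and $1-e^{-2y}\ge y\ge\varepsilon|C|$. Both $Y_C$ and $Y'_C$ contain each point of $C$ with probability $\varepsilon$.

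Replace $Y_C$ by $Y'_C$ one class at a time. When treating $C$, let $X$ be the union of $X_{t-\zeta}$ and the current contributions of the other classes. Then $X$ is independent of $(Y_C,Y'_C)$, and $X_{t-\zeta}\subseteq X\subseteq X_{t+\zeta}$. The replacement increases expected coverage by
$$\mathbb E\Big[\sum_{a\in Y_C}\operatorname{rk}_X(a)-\operatorname{rk}_X(Y_C)\Big].$$

The expression in brackets is nonnegative, and it equals $1$ when $Y_C$ is a pair that is parallel over $X$. For each pair in $C$,
$$\Pr[Y_C=\{u,v\}]\ge\varepsilon^2e^{-1/2}\ge\lambda^2\zeta^2/8.$$
A pair that is parallel over both $X_{t-\zeta}$ and $X_{t+\zeta}$ is also parallel over $X$. So the total increase is at least $\zeta^2/8$ times the left side of (11).

The final set is unbiased at budget $k(t)$, and its intersections with the classes are independent. Lemma 1 gives
$$\mathrm{Bal}(k(t))-\mathrm{Ind}(k(t))\gtrsim n\ge k(t)/2 .$$
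For a sufficiently large absolute $K$, this contradicts $t\in\mathcal T$. Theorem 1 follows. ∎

## E Proofs for the failure modes

**Proof of Proposition 1.** Take $k/2$ orthogonal planes. In each, choose three distinct lines through the origin and put $2m/3$ nonzero points on each line. Each plane splits into $m$ bases, so the pool has the required form.

Fix an admissible labeling and a plane. Let $q_{C,i}$ be the probability that class $C$ selects a point on line $i$. Then
$$\sum_Cq_{C,i}=\tfrac23,\qquad \sum_iq_{C,i}\le1.$$

We claim that some pair of lines $i,j$ has $y_C:=q_{C,i}+q_{C,j}\le\frac56$ for every $C$. Suppose instead that each of the three pairs has a violating class. These three classes cannot be distinct, because the total mass is $2<3\cdot\frac56$. So one class violates two pairs, which gives, after renumbering,
$$\tfrac53<2q_{C,1}+q_{C,2}+q_{C,3}\le1+\tfrac23.$$
This is a contradiction.

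For the pair just found, $\sum_Cy_C=\frac43$. By concavity of $\log(1-y)$, both lines are missed with probability
$$\prod_C(1-y_C)\ge\big(1-\tfrac56\big)\big(1-\tfrac12\big)=\tfrac1{12}.$$
Each plane thus loses at least $1/12$ in expected rank. ∎

**Proof of Proposition 2.** Fix an even $m\ge\max(4,1/\varepsilon)$. Let the pool consist of $m$ orthonormal bases of $\mathbb R^D$ such that distinct pool vectors have squared inner product at most $\varepsilon$. Independent uniformly random bases have this property with probability tending to one as $D\to\infty$. Note that $p=k/(mD)\le\varepsilon$.

*The coordination gap.* Choose one basis uniformly and keep each of its vectors with probability $k/D$. This shows that $\mathrm{Opt}_L(k)\ge k\log2$.

Under independent selection, let $M$ be the sum of $\varphi\varphi^\top$ over the points selected from the first $m/2$ bases. Then
$$\mathbb E\operatorname{tr}M=\frac k2,\qquad \mathbb E\operatorname{tr}M^2\le\frac k2+\frac{k^2}{4D}\le\frac{3k}4 .$$
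By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}\big(M(I+M)^{-1}\big)\ge\frac{(\mathbb E\operatorname{tr}M)^2}{\mathbb E\operatorname{tr}(M+M^2)}\ge\frac k5 .$$
Each point from the first half contributes at most $\log2$. By submodularity, a point $\varphi$ from the second half contributes at most
$$\log\big(1+\varphi^\top(I+M)^{-1}\varphi\big)\le\log2-\tfrac12\varphi^\top M(I+M)^{-1}\varphi .$$
Summing over the bases gives
$$\mathrm{Ind}_L(k)\le k\log2-\frac{pm}4\cdot\frac k5\le k\log2-\frac k{40}.$$

*The balance gain.* We first note that a symmetric matrix $G\succeq I$ with off-diagonal part $E$ satisfies
$$\sum_a\log G_{aa}-\log\det G\le\tfrac12\|E\|_F^2. \tag{12}$$
Indeed, $w\mapsto\log\det(G-E+wE)$ has derivative zero at $0$. Its second derivative is at least $-\|E\|_F^2$ on $[0,1]$, because the matrix stays $\succeq I$.

Fix an admissible labeling, and replace independent selection by balanced selection one class $C$ at a time. Given the selection $X$ outside $C$, put $A=(I+\sum_{a\in X}\varphi_a\varphi_a^\top)^{-1}$. Let $Y$ be the independent selection in $C$, and let $\Phi_Y$ have its vectors as columns.

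The gain from the replacement is the expectation of the left side of (12) with $G=I+\Phi_Y^\top A\Phi_Y$. Since $0\preceq A\preceq I$, it is at most
$$\tfrac12p^2\|\Phi_C^\top A\Phi_C\|_F^2\le\tfrac12p^2\|\Phi_C^\top\Phi_C\|_F^2\le\tfrac12p^2\big(|C|+\varepsilon|C|^2\big).$$
Sum over the classes and use $p|C|\le1$. The total gain is at most $\frac k2(p+\varepsilon)\le\varepsilon k$. ∎
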